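\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gap}{\textit{QRE-gap}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Short Proof of Linear Convergence for Independent Natural Policy Gradient in Entropy-Regularized Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Liu, Kumar and Shahrampour showed that independent natural policy gradient (NPG) approaches a quantal response equilibrium at a linear rate in every finite game with enough entropy regularization. We give a short, self-contained proof. An NPG step changes each action probability by a bounded factor, and since rewards are nonnegative, it changes each expected reward by a bounded factor too. Applied to the span of the regularized action values, this observation replaces the auxiliary sequence and both lemmas of the original analysis. It also improves the bound: with $n$ agents, the total number of actions is replaced by $n-1$. We cover every step-size for which the original proof is valid, and we show by example that the wider range printed in the original statement is not correct.
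\end{abstract}

\section{INTRODUCTION}

A basic question in multi-agent reinforcement learning is whether agents who each run a single-agent algorithm will settle at an equilibrium. The difficulty is that every agent pursues a moving target, because the value of its actions shifts whenever the others learn.

Entropy regularization damps this feedback. It rewards each agent for randomizing, and it replaces the Nash equilibrium by the quantal response equilibrium (QRE) \cite{mp}. Sun, Liu, Kumar and Shahrampour \cite{sun} proved that, under strong enough regularization, independent natural policy gradient (NPG) drives the QRE-gap to zero linearly in an arbitrary static game.

Their proof follows an auxiliary sequence of unnormalized policies with a specially scaled starting point. One lemma compares this sequence with the policies, and a second bounds the $L^1$ distance between product distributions. A chain of norm comparisons joins the two, and a relative-entropy formula links the result to the gap. In this paper, we prove the theorem without these ingredients by comparing consecutive policies through their ratio.

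\subsection{Contributions}
\begin{enumerate}
\item In Section \ref{sec:conv}, we prove the convergence bound of \cite{sun} with the same prefactor and a better rate, which does not depend on the numbers of actions. The only analytic fact used is $\log x\le x-1$.
\item The proof in \cite{sun} needs the step-size $\eta$ and the regularization factor $\tau$ to satisfy $\eta\tau\le1$, but the theorem there is printed with a wider range. We obtain its bound for all $\eta\tau\le 1$ and somewhat beyond. In Section \ref{sec:zero}, we show that it cannot hold on the whole printed range.
\item As a supplement, the Appendix refines one step of the proof and lowers the required regularization to $\frac12\sqrt{n-1}$ for $n$ agents. Section \ref{sec:minority} shows that this order is optimal.
\end{enumerate}

\subsection{Related Works}

\paragraph{Policy Gradient}
The auxiliary sequence and the softmax lemma used in \cite{sun} come from the single-agent analysis of Cen et al.\ \cite{cen1}. Cen, Chen and Chi \cite{cen2} carried them over to potential games, where they obtained a sublinear rate with a $\sqrt n$ dependence on the number of agents. We share with \cite{cen2,sun} the plan of tracking how far each policy is from its best response. Our identity \eqref{eq:rec} is their recursion, read modulo constants.

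\paragraph{Independent Learning in Games}
Convergence of logit learning under large noise is an established theme. Cominetti, Melo and Sorin \cite{cms} prove it for a payoff-based procedure by a max-norm contraction, and Hussain, Belardinelli and Piliouras \cite{hbp} prove it for continuous-time Q-learning. More recently, Xie et al.\ \cite{xie} give a contraction criterion for the logit response map, which corresponds to $\eta\tau=1$. Wang \cite{wang} finds sharp thresholds for affine payoffs from the covariance form of the softmax Jacobian. For the bound of \cite{sun} itself, we know of no earlier proof other than the original.

\paragraph{Span and Ratio Bounds}
The span seminorm is standard in dynamic programming \cite{put}. On log-probabilities it gives Hilbert's projective metric, which is known to dominate total variation \cite{cf}. The ratio argument in our proof is familiar from differential privacy, where it is used for the exponential mechanism and for approximate truthfulness \cite{mt}. We borrow these ideas, but our proof invokes no result from these works.

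\section{PROBLEM FORMULATION}

We keep the setting of \cite{sun}. The \emph{span} of a vector $v$ is
\[
\spn(v):=\max_a v(a)-\min_a v(a).
\]
It is a seminorm, it is unchanged when a constant is added to all entries, and $\spn(v)\le2\norm{v}_\infty$. Logarithms of vectors are taken entrywise.

\subsection{Multi-Agent Games}
Each of $n$ agents has a finite action set $\Ac_i$ and a reward $r_i:\Ac_1\times\dots\times\Ac_n\to[0,1]$. We write $S:=\sum_i|\Ac_i|$. Agent $i$ draws its action from a policy $\pi_i$ in the simplex $\Delta(\Ac_i)$, independently of the others, and the subscript $-i$ refers to all agents but $i$. The \emph{marginalized reward} of an action $a\in\Ac_i$ is
\begin{equation}\label{eq:marg}
\bar r_i(a):=\sum_{a_{-i}}r_i(a,a_{-i})\prod_{j\ne i}\pi_j(a_j)\in[0,1].
\end{equation}

\subsection{Entropy Regularization in Games}
Let $\Hc(p):=-\sum_a p(a)\log p(a)$. Given $\tau>0$, agent $i$ maximizes
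\[
\hat r_i(\pi):=\langle\pi_i,\bar r_i\rangle+\tau\Hc(\pi_i).
\]

\begin{definition}[QRE and QRE-gap]
The gap of a joint policy $\pi$ is
\[
\gap(\pi):=\max_{i,\;p\in\Delta(\Ac_i)}\big[\hat r_i(p,\pi_{-i})-\hat r_i(\pi)\big],
\]
and $\pi$ is a QRE if its gap is zero.
\end{definition}

We recall Gibbs' inequality: for distributions $p$ and $q$ with $q$ positive,
\begin{equation}\label{eq:gibbs}
\Hc(p)\le-\langle p,\log q\rangle,
\end{equation}
with equality exactly when $p=q$. It follows by summing $p(a)\log\frac{q(a)}{p(a)}\le q(a)-p(a)$ over the support of $p$. In particular, the unique best response of agent $i$ is proportional to $\exp(\bar r_i/\tau)$.

\section{MAIN RESULTS}

We first write the update in a convenient form and then prove the convergence bound.

\subsection{Algorithm Update}
Under the softmax parameterization all action probabilities are positive, and independent NPG with step-size $\eta>0$ is the iteration \cite{cen2,sun}
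\[
\pi_i^{k+1}(a)\propto\pi_i^k(a)^{1-\eta\tau}\exp\big(\eta\bar r_i^k(a)\big),
\]
where $\bar r_i^k$ is \eqref{eq:marg} evaluated at $\pi^k$. In terms of the regularized action values
\[
g_i^k:=\bar r_i^k-\tau\log\pi_i^k,
\]
the iteration reads
\begin{equation}\label{eq:update}
\frac{\pi_i^{k+1}(a)}{\pi_i^k(a)}=\frac{e^{\eta g_i^k(a)}}{Z_i^k},
\quad Z_i^k:=\sum_b\pi_i^k(b)\,e^{\eta g_i^k(b)}.
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}
Let $\pi_i^{0*}\propto\exp(\bar r_i^0/\tau)$ be the initial best response, and put
\[
M:=\max_i\norm{\log\pi_i^0-\log\pi_i^{0*}}_\infty .
\]
The main theorem of \cite{sun} asserts that, for $\tau>2S$,
\begin{equation}\label{eq:sun}
\gap(\pi^k)\le2\tau\,(1-\eta\tau+2\eta S)^kM.
\end{equation}
(The maximum over $i$ is implicit in their statement and explicit in their proof.) We prove the following stronger form.

\begin{theorem}\label{thm:main}
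For every game, all $\tau,\eta>0$ and all $k\ge0$, the iterates \eqref{eq:update} satisfy
\begin{equation}\label{eq:main}
\gap(\pi^k)\le2\tau\big(|1-\eta\tau|+2\eta(n-1)\big)^kM.
\end{equation}
Since $n-1<S$, this gives \eqref{eq:sun} whenever $\eta\tau\le1$.
\end{theorem}

\begin{proof}
Let $D_k:=\max_i\spn(g_i^k)$. In \eqref{eq:update}, the denominator $Z_i^k$ is an average of the numerators, so one step changes every action probability by a factor of at most $e^{\eta D_k}$, up or down. By \eqref{eq:marg}, $\bar r_i(a)$ is a nonnegative combination of products of $n-1$ such probabilities. Hence the smaller of $\bar r_i^k(a)$ and $\bar r_i^{k+1}(a)$ is at least $e^{-(n-1)\eta D_k}$ times the larger. The larger is at most $1$, so
\begin{equation}\label{eq:drift}
\norm{\bar r_i^{k+1}-\bar r_i^k}_\infty\le1-e^{-(n-1)\eta D_k}\le(n-1)\eta D_k.
\end{equation}

Taking logarithms in \eqref{eq:update} gives
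\begin{equation}\label{eq:rec}
g_i^{k+1}=(1-\eta\tau)g_i^k+(\bar r_i^{k+1}-\bar r_i^k)+\tau\log Z_i^k.
\end{equation}
The last term is a constant, so taking spans and using \eqref{eq:drift} yields
\begin{equation}\label{eq:contract}
D_{k+1}\le\big(|1-\eta\tau|+2\eta(n-1)\big)D_k.
\end{equation}
Also $D_0\le2\tau M$, because $g_i^0$ and $\tau(\log\pi_i^{0*}-\log\pi_i^0)$ differ by a constant.

Finally, \eqref{eq:gibbs} with $q=\pi_i^k$ shows that, for every $p\in\Delta(\Ac_i)$,
\[
\hat r_i(p,\pi_{-i}^k)-\hat r_i(\pi^k)\le\langle p,g_i^k\rangle-\langle\pi_i^k,g_i^k\rangle\le D_k.
\]
Thus $\gap(\pi^k)\le D_k$, and iterating \eqref{eq:contract} proves \eqref{eq:main}.
\end{proof}

Two choices account for the brevity. The span does not see the normalizer $Z_i^k$, so there is no need for an auxiliary sequence or for a lemma that converts it back into policies. Ratio bounds pass directly through products and nonnegative sums, so there is no need for a lemma on product distributions or for the norm comparisons that introduced $S$.

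For $\eta\tau\le1$, the rate in \eqref{eq:main} is below one as soon as $\tau>2(n-1)$. The policies then converge as well. Indeed, $\norm{\log\pi_i^{k+1}-\log\pi_i^k}_\infty\le\eta D_k$ decays geometrically, and the limit has zero gap by continuity.

We close this section with the range of step-sizes. The condition $0<\eta\tau<1$ appears in \cite[Eq.~(3)]{sun}, and the proof there needs $\eta\tau\le1$ in order to take $1-\eta\tau$ out of a norm. The theorem, however, is printed with the weaker condition $\eta<1/(\tau-2S)$. For $\tau>2S$, a comparison of the two rates shows that \eqref{eq:main} implies \eqref{eq:sun} whenever
\begin{equation}\label{eq:range}
0<\eta\le\frac{1}{\tau-S+n-1},
\end{equation}
a range that strictly contains $(0,1/\tau]$. The next section shows that \eqref{eq:sun} is false in the printed range once $\eta>1/(\tau-S)$, and that it can fail at $\eta=1/(\tau-S)$. Between \eqref{eq:range} and that value we do not claim \eqref{eq:sun}, although \eqref{eq:main} still applies.

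\section{EXAMPLES}

Two games mark the limits of the result. Neither is needed for Theorem \ref{thm:main}.

\subsection{Zero-Reward Games}\label{sec:zero}
Let all rewards be zero, and let $|\Ac_1|\ge2$. Suppose that $\tau>2S$ and
\[
\frac1{\tau-S}<\eta<\frac1{\tau-2S}.
\]
For $\rho:=1-\eta\tau+2\eta S$, these inequalities say that $0<\rho<\eta\tau-1$.

Start agent $1$ with weight $e^{x_0}$ on one action and weight $1$ on each of the rest, and start the other agents at the uniform policy. The iterates keep this form, with $x_k=(1-\eta\tau)^kx_0$. All best responses are uniform, and $1/|\Ac_1|$ lies between the two values taken by $\pi_1^0$, so $M\le|x_0|$.

Given $k$, choose $x_0=(1-\eta\tau)^{-k}$. Then $x_k=1$, so $\gap(\pi^k)$ is a positive number that does not depend on $k$. The right side of \eqref{eq:sun} is at most $2\tau\big(\rho/(\eta\tau-1)\big)^k$, which tends to zero. Hence \eqref{eq:sun} fails for large $k$.

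Convergence itself can fail. Take two agents with two actions each, $\tau=9$ and $\eta=2/9$. Then $x_k=(-1)^kx_0$, so for $x_0\ne0$ the gap is a positive constant, whereas \eqref{eq:sun} predicts decay like $(7/9)^k$.

\subsection{Minority Games}\label{sec:minority}
Let $n$ be even and $\Ac_i=\{-1,1\}$. Put $T_i:=\sum_{j\ne i}a_j$ and $r_i:=(1-a_i\sgn T_i)/2$, so that each agent is paid for opposing the majority of the others. If every agent uses $\pi_i(a)\propto e^{ax/2}$, then one NPG step replaces $x$ by
\[
(1-\eta\tau)x-\eta\phi(x),\qquad\phi(x):=\E_x[\sgn T_i].
\]
The function $\phi$ is smooth, odd and bounded, and its slope at zero is $c_n:=\frac12\E_0|T_i|$. Therefore, if
\begin{equation}\label{eq:cycle}
0<2/\eta-\tau<c_n,
\end{equation}
the equation $\phi(x)=(2/\eta-\tau)x$ has a root $x>0$. Started there, the iteration alternates between $x$ and $-x$. A QRE is a fixed point of \eqref{eq:update}, so neither policy is a QRE, and the gap does not tend to zero.

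For $n=2$ we have $S=4$ and $c_2=\frac12$. Condition \eqref{eq:cycle} then holds when $\eta=1/(\tau-S)$ and $8<\tau<8.5$, so \eqref{eq:sun} fails for these parameters too.

For $\eta=1/\tau$, condition \eqref{eq:cycle} reads $\tau<c_n$. Since $\E_0T_i^2=n-1$ and $\E_0T_i^4\le3(n-1)^2$, H\"older's inequality gives
\[
c_n\ge\frac{(\E_0T_i^2)^{3/2}}{2(\E_0T_i^4)^{1/2}}\ge\frac{\sqrt{n-1}}{2\sqrt3}.
\]
The Appendix shows that $\tau>\frac12\sqrt{n-1}$ guarantees linear convergence for all games and all $\eta\le1/\tau$. That threshold is therefore optimal within a factor $\sqrt3$ for every even $n$. It is exact for $n=2$, in agreement with the two-action boundary in \cite{wang}.

\section{CONCLUSIONS AND FUTURE WORKS}
Linear convergence of entropy-regularized independent NPG follows from a ratio bound on consecutive policies and one recursion for the span of the action values. The argument recovers the bound of \cite{sun} wherever the original proof applies, and it removes the numbers of actions from the rate.

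The experiments in \cite{sun} suggest a similar result for Markov games. There the action values are no longer polynomials in the policies, so \eqref{eq:drift} would need a substitute. It would also be interesting to find the exact regularization threshold for $n>2$.

\section*{Appendix: A Sharper Constant}

We show that Theorem \ref{thm:main} remains true with $\frac12\sqrt{n-1}$ in place of $2(n-1)$. The tool is the classical formula that expresses the derivative of an exponentially tilted mean as a covariance.

\begin{proof}
By \eqref{eq:rec}, it is enough to replace \eqref{eq:drift} by
\begin{equation}\label{eq:sharp}
\spn(\bar r_i^{k+1}-\bar r_i^k)\le\tfrac12\sqrt{n-1}\,\eta D_k.
\end{equation}
Fix $a,b\in\Ac_i$, and define two functions of $a_{-i}$ by
\[
f:=r_i(a,a_{-i})-r_i(b,a_{-i}),\qquad G:=\sum_{j\ne i}g_j^k(a_j).
\]
For $t\in[0,\eta]$, let $\mu_t\propto\pi_{-i}^ke^{tG}$. Each $\mu_t$ is a product distribution, with $\mu_0=\pi_{-i}^k$ and, by \eqref{eq:update}, $\mu_\eta=\pi_{-i}^{k+1}$.

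Under $\mu_t$ the $n-1$ terms of $G$ are independent, and each lies within $D_k/2$ of a constant. Hence $\operatorname{Var}_{\mu_t}(G)\le(n-1)D_k^2/4$. Since $|f|\le1$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac{d}{dt}\E_{\mu_t}f\Big|=\big|\operatorname{Cov}_{\mu_t}(f,G)\big|\le\tfrac12\sqrt{n-1}\,D_k.
\]
The difference between entries $a$ and $b$ of $\bar r_i^{k+1}-\bar r_i^k$ equals $\E_{\mu_\eta}f-\E_{\mu_0}f$. Integrating over $[0,\eta]$ and maximizing over $a,b$ proves \eqref{eq:sharp}.
\end{proof}

\end{document}
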